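\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsthm, amsmath, natbib, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\begin{document}

\title{Feature Maps of Persistence Diagrams between Two Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Persistence diagrams with the bottleneck distance do not coarsely embed into a Hilbert space. One may hope to avoid such obstructions by requiring a feature map to be stable for the $p$-Wasserstein distance while only separating diagrams that are far apart in the smaller $q$-Wasserstein distance, $q>p$. We show that this is impossible when $1<p\le 2$ and $q<2p/(3-p)$, as well as when $p>2$. For example, no feature map that is stable for the $2$-Wasserstein distance coarsely separates diagrams in any $q$-Wasserstein distance with $q<4$. As part of the proof, we realize flows on a planar graph, modulo integer circulations, as persistence diagrams. As a corollary, we obtain a constraint on all normalized positive definite kernels on persistence diagrams.
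\end{abstract}

\maketitle

\section{Introduction}

A kernel method sees its data only through a feature map into a Hilbert space. Such a map should be stable, so that nearby inputs have nearby features. It should also be discriminative, so that distant inputs have distant features. A coarse embedding meets both demands in a very weak form, since it controls distances only at large scales and only up to arbitrary monotone functions.

For persistence diagrams, distance is measured by one of the Wasserstein distances $w_p$, $1\le p\le\infty$. These decrease with $p$, and the smallest is the bottleneck distance $w_\infty$. \citet{BW} proved that diagrams with the bottleneck distance have no coarse embedding into a Hilbert space, and \citet{Wagner} extended this to $w_p$ for $p>2$. However, the two demands need not refer to the same metric. We may ask for stability with respect to $w_p$ and for discrimination only with respect to $w_q$, where $q>p$. This is a much weaker request. For diagrams that differ in $n$ points, $w_q$ can be smaller than $w_p$ by a factor of $n^{1/p-1/q}$, so the feature map is allowed a polynomial loss.

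Our main result is that for every $p>1$ the obstruction survives this relaxation (Theorem~\ref{thm:main}). Let $1<p\le q\le\infty$, and if $p\le2$ assume that
\[
q<\frac{2p}{3-p}.
\]
We show that every map $\varphi$ from finite persistence diagrams to a Hilbert space satisfies
\begin{equation}\label{eq:main}
\inf_{w_q(D,D')\ge R}\|\varphi(D)-\varphi(D')\|\ \le\ \sup_{w_p(D,D')\le\delta}\|\varphi(D)-\varphi(D')\|
\end{equation}
for all $\delta,R>0$. The case $p=q=\infty$ contains the theorem of Bubenik and Wagner, and for $p>2$ known methods suffice. The substance of the theorem lies in the range $1<p\le2$, and above all in the fact that $q$ may exceed $p$. At $p=2$ it covers every $q<4$.

The proof has two ingredients. The first is a family of diagrams parametrized by real flows on a planar graph, in which each edge is a conveyor belt of points (Theorem~\ref{thm:conveyor}). Flows that differ by an integer circulation give the same diagram, so Fourier analysis on the quotient group applies. The second is an inequality for martingales that end near an integer (Lemma~\ref{lem:martingale}), which constrains the characters of that group. We deduce consequences for embeddings and for kernels (Corollaries~\ref{cor:coarse} and~\ref{cor:kernel}). Some restriction on the exponents is necessary, because suitable feature maps exist when $p=1<q$ and when $p\le2$ and $q=\infty$ (Proposition~\ref{prop:positive}). The cases that we do not decide are listed in Remark~\ref{rem:open}.

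\subsection{Related work}

Non-embeddability for the bottleneck distance was also proved by \citet{MV}, and for more restricted classes of diagrams by \citet{AN} and \citet{MMV}. For diagrams with a bounded number of points, \citet{MV} gave coarse embeddings and \citet{BGP} gave bi-Lipschitz embeddings. \citet{PW} record the range $1\le p=q\le2$ as open and relate it to the Wasserstein space of the plane. \citet{Bubenik} gives a recent summary of these results. For probability measures, \citet{NS} ruled out bi-Lipschitz embeddings of the planar $1$-Wasserstein space into $L_1$. \citet{ANN} ruled out coarse embeddings of the $p$-Wasserstein space over $\R^3$, $p>1$, into Hilbert space. Their proof draws arbitrary graphs without crossings, so it needs the third dimension.

We borrow several ideas. That a dense chain of points transports mass almost for free when $p>1$ comes from \citet{ANN}. Averaging a kernel over translations goes back to \citet{AMM} and was applied to coarse embeddings by \citet{JR}. \citet{KN} used Fourier analysis on quotients by lattices to prove non-embeddability. Our short treatment of $p>2$ is a variant of the proof that Hilbert space has metric cotype $2$ \citep{MN}.

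\section{Background}

\subsection{The space of persistence diagrams}

We give $\R^2$ the $\ell^\infty$ distance and write $\Delta$ for its diagonal. We work with finite diagrams throughout, since a negative result for these passes to every larger class.

\begin{definition}
A \emph{persistence diagram} is a finite multiset of points $(a,b)\in\R^2$ with $a<b$. The set of diagrams is denoted $\Dgm$. A \emph{partial matching} of two diagrams pairs some points of the first bijectively with some points of the second. A pair costs the distance between its points, and an unmatched point costs its distance to $\Delta$. For $1\le p\le\infty$, the \emph{$p$-Wasserstein distance} $w_p$ is the minimum, over all partial matchings, of the $\ell^p$ norm of these costs.
\end{definition}

We write diagrams as formal sums of points $[a]$, and $\lambda D$ denotes the dilation of $D$ by $\lambda>0$. We have $w_p(\lambda D,\lambda D')=\lambda w_p(D,D')$, and $w_q\le w_p$ when $p\le q$. Diagrams with rational coordinates form a countable dense subset of $(\Dgm,w_p)$.

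\subsection{Coarse embeddings with two exponents}

Hilbert spaces are taken to be real.

\begin{definition}
Let $1\le p\le q\le\infty$. A map $\varphi$ from $\Dgm$ to a Hilbert space is a \emph{$(p,q)$-coarse embedding} if there are non-decreasing $\rho_\pm:[0,\infty)\to[0,\infty)$, with $\rho_-$ unbounded, such that
\[
\rho_-(w_q(D,D'))\le\|\varphi(D)-\varphi(D')\|\le\rho_+(w_p(D,D'))\qquad\text{for all }D,D'\in\Dgm.
\]
\end{definition}

For $q=p$ this is a coarse embedding of $(\Dgm,w_p)$ in the usual sense. The condition weakens as $p$ decreases or $q$ increases.

\subsection{Kernels and averaging}

Recall that the positive definite kernels on a set are the functions of the form $\langle\Psi(x),\Psi(y)\rangle$, where $\Psi$ maps the set to a Hilbert space.

\begin{theorem}[\citealt{Schoenberg}]\label{thm:schoenberg}
On a Hilbert space, $\exp(-\|x-y\|^2)$ is a positive definite kernel. The square root of the metric of an $L_1$ space embeds isometrically into a Hilbert space.
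\end{theorem}

For a discrete subgroup $\ZZ$ of $\R^d$, let $\ZZ^*=\{\chi\in\R^d \mid \langle\chi,z\rangle\in\Z\text{ for all }z\in\ZZ\}$. We do not assume that $\ZZ$ has full rank.

\begin{lemma}\label{lem:bochner}
Let $\HH$ be a Hilbert space and let $F\in L_2(\R^d/\ZZ;\HH)$ have norm one. There is a probability measure $\mu$ on $\ZZ^*$ such that, for all $x\in\R^d$,
\[
\psi(x):=\int_{\R^d/\ZZ}\langle F(y),F(y+x)\rangle\,dy=\int\cos(2\pi\langle\chi,x\rangle)\,d\mu(\chi).
\]
\end{lemma}

\begin{proof}
The function $\psi$ is real and positive definite, and $\psi(0)=1$. It is continuous because translation is continuous in $L_2$. Bochner's theorem gives the formula with a probability measure $\mu$ on $\R^d$. Since $\psi=1$ on the countable set $\ZZ$, this measure is concentrated on $\ZZ^*$.
\end{proof}

\subsection{Martingales and stable variables}

We use two classical inequalities.

\begin{theorem}\label{thm:classical}
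Let $d_1,\dots,d_k$ be real martingale differences with $\EE d_1=0$, and let $M=\sum_j d_j$.
\begin{enumerate}
\item \citep{vBE} If $1\le r\le2$, then $\EE|M|^r\le2\sum_j\EE|d_j|^r$.
\item \citep{Burkholder} If $\lambda>0$, then $\PP\big((\sum_jd_j^2)^{1/2}>\lambda\big)\le3\,\EE|M|/\lambda$.
\end{enumerate}
\end{theorem}

For $1\le r<2$, we call a real random variable $S$ \emph{$r$-stable} if $\EE e^{2\pi i\lambda S}=e^{-|\lambda|^r}$ for all $\lambda\in\R$. Such variables exist and satisfy the standard tail bound $\PP(|S|>\lambda)\le C_r\lambda^{-r}$ for $\lambda>0$.

\begin{lemma}\label{lem:stable}
Let $1\le r<p\le2$. If $S_1,\dots,S_k$ are $r$-stable and $c_1,\dots,c_k\in\R$, then for every $\lambda>0$,
\[
\PP\Big(\big(\textstyle\sum_i|c_iS_i|^p\big)^{1/p}\ge\lambda\Big)\le C_{p,r}\,\lambda^{-r}\sum_i|c_i|^r.
\]
\end{lemma}

\begin{proof}
We may take $\lambda=1$. The probability is at most $\sum_i\EE\min(1,|c_iS_i|^p)$, and
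\[
\EE\min(1,|c_iS_i|^p)=\int_0^1p\tau^{p-1}\,\PP(|c_iS_i|>\tau)\,d\tau\le\frac{pC_r}{p-r}|c_i|^r.\qedhere
\]
\end{proof}

\section{Coarse embeddability of diagrams between two Wasserstein distances}

In this section we prove \eqref{eq:main} and derive its consequences. We begin by constructing the diagrams on which a feature map will be tested.

\begin{definition}\label{def:graph}
Fix $1<p<\infty$ and integers $L,n\ge1$ and $m\ge2$. Take the complete rooted $m$-ary tree of depth $L+1$, with edges directed away from the root. Let $G=(V,E)$ be the multigraph obtained by identifying all the leaves with the root. An edge $e$ has a tail $e^-$, a head $e^+$ and a level $|e|\in\{1,\dots,L+1\}$. Put $n_e=n$ if $|e|\le L$ and $n_e=1$ if $|e|=L+1$. For $x\in\R^E$ and $v\in V$, define
\[
\|x\|_G=\Big(\sum_{e\in E}n_e^{1-p}|x_e|^p\Big)^{1/p},\qquad
\partial x(v)=\sum_{e^+=v}x_e-\sum_{e^-=v}x_e.
\]
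Let $\ZZ=\{z\in\Z^E\mid\partial z=0\}$ be the group of integer circulations. For $N>0$, let
\[
\Omega_N=\{y\in\R^E\mid|\partial y(v)|\le N\text{ for all }v\in V\}.
\]
We write $\one_e$ for the standard basis vectors of $\R^E$.
\end{definition}

The graph $G$ has no loops, and it is planar. To see this, draw the tree downward and let the last edges meet in one point at the bottom. Then join this point to the root by an arc around the side and contract the arc.

\begin{theorem}\label{thm:conveyor}
For every integer $N\ge1$ there is a Borel map $y\mapsto D_y$ from $\Omega_N$ to $(\Dgm,w_p)$ such that the following hold whenever $y,y+x\in\Omega_N$.
\begin{enumerate}
\item If $x\in\ZZ$, then $D_{y+x}=D_y$.
\item If $\|x\|_G\le N$, then $w_p(D_y,D_{y+x})\le\|x\|_G+1$.
\item If $x=t\one_e$ with $|e|\le L$, $t\in\Z$ and $|t|\ge2n$, then $w_q(D_y,D_{y+x})\ge\frac12n^{1/q}$ for all $1\le q<\infty$.
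\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The drawing.} Let $\Gamma\subset\R^2$ be a drawing of $G$ without crossings in which each edge $e$ is a polygonal arc containing a horizontal segment. Choose a point $o_e$ in the interior of that segment. Choose $\theta>0$ so that the balls of radius $2\theta$ about the points $o_e$ are disjoint, contain no vertex, and meet $\Gamma$ only in their horizontal diameters. The points $o_e$ divide $\Gamma$ into closed stars, one for each vertex, which meet only at these points. By compactness, there is $\theta'\in(0,\theta)$ such that whenever two points of different stars are at distance less than $\theta'$, one of them is within $\theta$ of some $o_e$. Dilate the picture so that $\theta'\ge1$, and translate it so that $\Gamma$ lies above $\Delta$ at distance at least $1$.

The \emph{belt} of $e$ is the horizontal segment of length $1$ centered at $o_e$. Parametrize it isometrically by $\gamma_e:[0,1]\to\Gamma$ in the direction of $e$. Deleting the interiors of all the belts from $\Gamma$ leaves one path component $K_v$ for each vertex $v$. Our choices ensure the following.
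\begin{itemize}
\item[($*$)] Two points of $\Gamma$ at distance less than $1/2$ either lie in a common $K_v$ or are the ends of a horizontal segment contained in $\Gamma$.
\end{itemize}
Indeed, if one of the points is within $\theta$ of some $o_e$, then both lie on the horizontal diameter through $o_e$. Otherwise they lie in the same star and outside the belts.

\emph{The diagrams.} Choose $\varepsilon>0$ so that $2\varepsilon\sum_e(|x_e|+1)\le1$ whenever $\|x\|_G\le N$. Each endpoint of a belt lies in some $K_v$ and is joined to $v$ by a polygonal path in $K_v$. Since $p>1$, a fine enough subdivision $a_0,\dots,a_h$ of this path satisfies $\sum_i\|a_i-a_{i-1}\|_\infty^p\le\varepsilon^p$. Let $W$ be the sum of the interior subdivision points of all these paths. Matching $a_{i-1}$ with $a_i$ for each $i$ shows that, for every diagram $D$,
\begin{equation}\label{eq:chain}
w_p(D+W+[a_0],\,D+W+[a_h])\le\varepsilon.
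\end{equation}

For $k\in\Z^E$ and $s\in[0,1]^E$ with $k+s\in\Omega_N$, define
\[
D(k,s)=W+\sum_{e\in E}\sum_{i=0}^{n_e-1}\Big[\gamma_e\Big(\frac{i+s_e}{n_e}\Big)\Big]+\sum_{v\in V}\big(N+\#E+\partial k(v)\big)[v].
\]
The coefficients in the last sum are multiplicities. They are non-negative because $|\partial s(v)|\le\#E$. Set $D_y=D(\lfloor y\rfloor,y-\lfloor y\rfloor)$, where integer parts are taken coordinatewise. This map is continuous on each set where $\lfloor y\rfloor$ is constant, so it is Borel. Property (1) holds because $D(k,s)$ depends on $k$ only through $\partial k$.

\emph{Proof of (2).} Changing $s$ to $s'$ moves each of the $n_e$ points of belt $e$ by $|s_e-s'_e|/n_e$. Hence
\begin{equation}\label{eq:slide}
w_p(D(k,s),D(k,s'))\le\|s-s'\|_G.
\end{equation}
If $s_e=1$, then $D(k+\one_e,s-\one_e)$ is obtained from $D(k,s)$ by moving one point from $\gamma_e(1)$ to $e^+$ and one point from $e^-$ to $\gamma_e(0)$. In this case \eqref{eq:chain} gives
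\begin{equation}\label{eq:reset}
w_p(D(k,s),D(k+\one_e,s-\one_e))\le2\varepsilon.
\end{equation}
Now follow the segment from $y$ to $y+x$, which lies in the convex set $\Omega_N$, and write its points as $k+s$. We let $k_e$ pass monotonically from $\lfloor y_e\rfloor$ to $\lfloor y_e+x_e\rfloor$, changing it only at moments when the $e$-th coordinate is an integer. This uses \eqref{eq:reset} at most $|x_e|+1$ times for each $e$. Between these moments we use \eqref{eq:slide}, and those bounds add up to $\|x\|_G$. The triangle inequality and the choice of $\varepsilon$ give (2).

\emph{Proof of (3).} The two diagrams have the same $s$, and they differ by moving $|t|$ points between $e^-$ and $e^+$. Let $V_e$ consist of $e^+$ and its descendants of depth at most $L$. Then $e^-\notin V_e$, and every edge $f\ne e$ with exactly one end in $V_e$ has level $L+1$. The belt of such an $f$ carries the single point $\gamma_f(s_f)$. Hence one of $\gamma_f((0,\frac12))$ and $\gamma_f((\frac12,1))$ contains no point of either diagram. Let $O$ be the union of one such empty half for each $f$, together with $\gamma_e((0,1))$. Each diagram has at most $n$ points in $O$.

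Let $U$ be the path component of $e^+$ in $\Gamma\setminus O$. Since $O$ interrupts every edge between $V_e$ and its complement, $e^-\notin U$. So one diagram has $|t|$ more points in $U$ than the other. In any partial matching, at least $|t|-n\ge n$ of its points in $U$ are therefore unmatched or matched to points outside $U\cup O$.

The set $O$ is a union of open horizontal segments of length at least $1/2$. Thus a horizontal segment of length less than $1/2$ with both ends outside $O$ misses $O$. By ($*$), every point of $\Gamma\setminus(U\cup O)$ is at distance at least $1/2$ from $U$. The same is true of $\Delta$. So the matching has at least $n$ costs of size at least $1/2$, which proves (3).
\end{proof}

A path from the root to a leaf of the tree is a directed cycle in $G$. Consequently, the coordinates of any $\chi\in\ZZ^*$ add up to an integer along such a path. The next lemma exploits this integrality. Its important feature is the factor $1/\sqrt L$.

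\begin{lemma}\label{lem:martingale}
Let $1\le r\le2$. Let $\xi_1,\dots,\xi_{L+1}$ be real random variables on a finite probability space, adapted to a filtration $(\mathcal F_j)_{j=0}^{L+1}$, whose sum is always an integer. Put $a_j=\EE[\xi_j\mid\mathcal F_{j-1}]$ and
\[
Q=\sum_{j=1}^{L+1}\big(\EE|\xi_j|^r+\EE|a_j|\big).
\]
Then for every $T>0$,
\[
\frac1L\sum_{j=1}^L\EE\min(1,T^2\xi_j^2)\le\frac{200\,TQ}{\sqrt L}.
\]
\end{lemma}

\begin{proof}
Let $d_j=\xi_j-a_j$, $M=\sum_{j=1}^{L+1}d_j$ and $A=\sum_{j=1}^{L+1}a_j$, so that $M+A\in\Z$. If $|M|<1/2$, then $0$ is the integer nearest to $M$, and so $|M|\le|A|$. If $|M|\ge1/2$, then $|M|\le2|M|^r$. Since $\EE|d_j|^r\le2^r\EE|\xi_j|^r\le4\EE|\xi_j|^r$, Theorem~\ref{thm:classical}(1) gives
\[
\EE|M|\le2\EE|M|^r+\EE|A|\le16Q.
\]
Let $Z=T\big(\frac1L\sum_{j=1}^{L+1}d_j^2\big)^{1/2}$. By Theorem~\ref{thm:classical}(2),
\[
\EE\min(1,Z^2)=\int_0^12\lambda\,\PP(Z>\lambda)\,d\lambda\le\frac{6T\,\EE|M|}{\sqrt L}\le\frac{96\,TQ}{\sqrt L}.
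\]
Finally, $\min(1,T^2\xi_j^2)\le2\min(1,T^2d_j^2)+2T|a_j|$. Averaging over $j\le L$ and using the concavity of $\min(1,\cdot)$, we bound the left side of the claim by $2\EE\min(1,Z^2)+2TQ/L\le194\,TQ/\sqrt L$.
\end{proof}

Since we assume no regularity of the feature map, we need the following normalization.

\begin{lemma}\label{lem:normalize}
Let $1\le p\le q\le\infty$, and suppose that \eqref{eq:main} fails for some $\varphi$, $\delta$ and $R$. Then there are numbers $0<\beta<\alpha\le1$ and $R_0>0$, and a Borel map $\Phi$ with countable range from $(\Dgm,w_p)$ to the unit sphere of a Hilbert space, such that $\langle\Phi(D),\Phi(D')\rangle$ is
\begin{enumerate}
\item non-negative for all $D,D'$;
\item at least $\alpha$ if $w_p(D,D')\le1$;
\item at most $\beta$ if $w_q(D,D')\ge R_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be the supremum and $b$ the infimum in \eqref{eq:main}, so that $a<b<\infty$. Put $\alpha=e^{-a^2}$ and $\beta=e^{-b^2}$. By Theorem~\ref{thm:schoenberg}, there are unit vectors $\Psi(D)$ with $\langle\Psi(D),\Psi(D')\rangle=\exp(-\|\varphi(D)-\varphi(D')\|^2)$. Fix a dense sequence in $(\Dgm,w_p)$, and let $\nu(D)$ be its first term at distance less than $\delta/4$ from $D$. Then $\nu$ is Borel, and also $w_q(D,\nu(D))<\delta/4$. By the triangle inequality, $\Phi(D)=\Psi(\nu(\frac\delta2D))$ and $R_0=2R/\delta+1$ have the required properties.
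\end{proof}

\begin{theorem}\label{thm:main}
Let $1<p\le q\le\infty$. Suppose that either $p\le2$ and $q<2p/(3-p)$, or $p>2$. Then every map $\varphi$ from $\Dgm$ to a Hilbert space satisfies \eqref{eq:main} for all $\delta,R>0$.
\end{theorem}

\begin{proof}
Suppose not. Take $\Phi,\alpha,\beta,R_0$ from Lemma~\ref{lem:normalize}, and let $\eta=(\alpha-\beta)/5$. We will find a function $\psi$ as in Lemma~\ref{lem:bochner} and random vectors $X$ and $Y$ such that
\begin{equation}\label{eq:gap}
\EE\psi(X)\ge\alpha-2\eta,\qquad\EE\psi(Y)\le\beta+\eta,
\end{equation}
and
\begin{equation}\label{eq:characters}
\EE\cos(2\pi\langle\chi,Y\rangle)\ge\EE\cos(2\pi\langle\chi,X\rangle)-\eta\qquad\text{for every }\chi\in\ZZ^*.
\end{equation}
Integrating \eqref{eq:characters} against $\mu$ gives $\EE\psi(Y)\ge\EE\psi(X)-\eta$. Then \eqref{eq:gap} gives $\alpha-\beta\le4\eta$, a contradiction.

\medskip
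\noindent\textbf{The case $1<p\le2$.}

\emph{Parameters.} The hypothesis on $q$ says that $\frac1p-\frac{p-1}{2p}<\frac1q$. So we can fix $r\in(1,p)$ with
\[
\kappa:=\frac1r-\frac{p-1}{2p}<\frac1q.
\]
For an integer $n\ge3$, set
\[
L=\lceil n^{r(p-1)/p}\rceil,\qquad T=\lceil n\log n\rceil,\qquad\Lambda=\frac{n(\log n)^2}{\sqrt L},\qquad\sigma=\frac{n^{1/q}}{2R_0}.
\]
Then $\Lambda^{1/r}\le n^\kappa(\log n)^{2/r}$, so $\Lambda\sigma^{-r}\to0$ as $n\to\infty$. Fix $n$ so large that
\begin{equation}\label{eq:n}
\sigma\ge3,\qquad3C_{p,r}\Big(\frac3\sigma\Big)^r\Lambda\le\frac\eta2,\qquad\frac{4n}T\le\eta,\qquad\frac{4000\,T\log(1/\eta)}{\Lambda\sqrt L}\le\eta.
\end{equation}
Next, using $p>1$, fix $m\ge2$ so large that
\begin{equation}\label{eq:m}
C_{p,1}\,\Lambda(L+1)\,m^{1/p-1}\le\frac\eta2.
\end{equation}
Let $G$ and $\ZZ$ be given by Definition~\ref{def:graph} for these $L$, $n$ and $m$.

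\emph{The random vectors.} Let $e_1,\dots,e_{L+1}$ be a uniformly random path from the root to a leaf of the tree. Let $\pi_e=m^{-|e|}$ be the probability that the path uses the edge $e$. For $v\in V$, let $\pi_v$ be the probability that it uses an edge with tail $v$. The $\pi_e$ sum to $1$ over each level, and $\sum_v\pi_v=L+1$. Put
\[
h_v=\frac1m\sum_{e^-=v}\one_e.
\]
These vectors have disjoint supports, and $\|h_v\|_G\le m^{1/p-1}$. Take $r$-stable variables $S_e$ and $1$-stable variables $S'_v$, all independent, and define $X=X'+X''$, where
\[
X'=\sum_{e\in E}(\Lambda\pi_e)^{1/r}S_e\one_e,\qquad X''=\sum_{v\in V}\Lambda\pi_vS'_vh_v.
\]
We have $\sum_e\pi_en_e^{-r(p-1)/p}=Ln^{-r(p-1)/p}+1\le3$. Hence Lemma~\ref{lem:stable} and \eqref{eq:n} give $\PP(\|X'\|_G\ge\sigma/3)\le\eta/2$. Similarly, Lemma~\ref{lem:stable} and \eqref{eq:m} give $\PP(\|X''\|_G\ge1)\le\eta/2$. Since $\sigma/3+1\le\sigma-1$,
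\begin{equation}\label{eq:Xsmall}
\PP(\|X\|_G\le\sigma-1)\ge1-\eta.
\end{equation}

Let $J$ be uniform on $\{1,\dots,L\}$ and let $t_1,t_2$ be uniform on $\{1,\dots,T\}$, independent of each other and of the path. Put $t=t_1-t_2$ and $Y=t\one_{e_J}$. Each value of $t$ has probability at most $1/T$, so \eqref{eq:n} gives
\begin{equation}\label{eq:Ylarge}
\PP(|t|<2n)\le\eta.
\end{equation}

\emph{Proof of \eqref{eq:gap}.} The kernel of $\partial$ is a rational subspace of $\R^E$, so it is spanned by $\ZZ$. Thus $\partial$ induces a homomorphism with compact kernel from $\R^E/\ZZ$ onto the vector space $\partial(\R^E)$. It follows that $\Omega_N/\ZZ$ has Haar measure $cN^d$, where $d=\dim\partial(\R^E)$ and $c>0$ does not depend on $N$. Let $B$ be the maximum of $|\partial x(v)|$ over $v\in V$ and $\|x\|_G\le\sigma$. Choose an integer $N>\max(B,\sigma)$ with $(1-B/N)^d\ge1-\eta$, and take $D_y$ from Theorem~\ref{thm:conveyor}. Define
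\[
F(y)=(cN^d)^{-1/2}\,\Phi(\sigma^{-1}D_y)\quad\text{for }y\in\Omega_N,
\]
and $F(y)=0$ otherwise. By Theorem~\ref{thm:conveyor}(1), $F$ is a function on $\R^E/\ZZ$. It has $L_2$ norm one, and the associated function $\psi$ satisfies $0\le\psi\le1$.

Suppose that $\|x\|_G\le\sigma-1$. For $y\in\Omega_{N-B}$, both $y$ and $y+x$ lie in $\Omega_N$, and Theorem~\ref{thm:conveyor}(2) gives $w_p(D_y,D_{y+x})\le\sigma$. Hence $\psi(x)\ge(1-\eta)\alpha$. Together with \eqref{eq:Xsmall}, this yields $\EE\psi(X)\ge(1-\eta)^2\alpha\ge\alpha-2\eta$.

If $|t|\ge2n$, then Theorem~\ref{thm:conveyor}(3) gives $w_q(D_y,D_{y+Y})\ge\sigma R_0$ whenever $y,y+Y\in\Omega_N$. Hence $\psi(Y)\le\beta$. Together with \eqref{eq:Ylarge}, this yields $\EE\psi(Y)\le\beta+\eta$.

\emph{Proof of \eqref{eq:characters}.} Fix $\chi\in\ZZ^*$. Put $\xi_j=\chi_{e_j}$, and let $\mathcal F_j$ be generated by $e_1,\dots,e_j$. Since $\sum_j\one_{e_j}\in\ZZ$, the sum of the $\xi_j$ is an integer. Moreover, $\EE[\xi_j\mid\mathcal F_{j-1}]=\langle\chi,h_v\rangle$, where $v$ is the tail of $e_j$. So Lemma~\ref{lem:martingale} applies with
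\[
Q=\sum_{e\in E}\pi_e|\chi_e|^r+\sum_{v\in V}\pi_v|\langle\chi,h_v\rangle|.
\]
By the definition of stable variables and independence,
\[
\EE\cos(2\pi\langle\chi,X\rangle)=e^{-\Lambda Q}.
\]
For every real number $\xi$ we have $\EE\cos(2\pi t\xi)=|\EE e^{2\pi it_1\xi}|^2\ge0$. Thus the left side of \eqref{eq:characters} is non-negative, and \eqref{eq:characters} holds if $e^{-\Lambda Q}\le\eta$. Otherwise $Q<\log(1/\eta)/\Lambda$. Since $|t|\le T$, we have $1-\cos(2\pi t\xi)\le20\min(1,T^2\xi^2)$. Lemma~\ref{lem:martingale} and \eqref{eq:n} now give
\[
1-\EE\cos(2\pi\langle\chi,Y\rangle)\le\frac{20}L\sum_{j=1}^L\EE\min(1,T^2\xi_j^2)\le\frac{4000\,TQ}{\sqrt L}\le\eta.
\]
So \eqref{eq:characters} holds in this case too.

\medskip
\noindent\textbf{The case $p>2$.}

Place $n$ Euclidean circles of radius $R_0/\eta$ above $\Delta$, at distance at least $R_0$ from $\Delta$ and from each other. For $y\in\R^n/\Z^n$, let $D_y$ have one point on the $i$-th circle, at angle $2\pi y_i$, for each $i$. Apply Lemma~\ref{lem:bochner} to $F(y)=\Phi(D_y)$, with $\ZZ=\ZZ^*=\Z^n$. Again $0\le\psi\le1$. Let $X$ have independent centered Gaussian coordinates of variance $(\log n)/n$. Let $Y=t\one_I$, where $I\in\{1,\dots,n\}$ and $t\in[0,1]$ are uniform and independent.

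We have $w_p(D_y,D_{y+X})\le2\pi R_0\eta^{-1}\|X\|_s$ for $s=\min(p,3)$. Since $s>2$, $\EE\|X\|_s^s\to0$ as $n\to\infty$. So for large $n$, $\psi(X)\ge\alpha$ with probability at least $1-\eta$. With probability $1-\eta$, the distance from $t$ to $\Z$ is at least $\eta/2$. In that event the $I$-th point moves by at least $R_0$, so $w_q(D_y,D_{y+Y})\ge R_0$ for all $y$. This proves \eqref{eq:gap}.

Suppose $\chi\in\Z^n$ has $k$ non-zero coordinates. Then
\[
\EE\cos(2\pi\langle\chi,Y\rangle)=1-k/n,\qquad\EE\cos(2\pi\langle\chi,X\rangle)\le e^{-k(\log n)/n}.
\]
If the last quantity exceeds $\eta$, then $k/n<\log(1/\eta)/\log n$, which is at most $\eta$ for large $n$. This proves \eqref{eq:characters} and completes the proof.
\end{proof}

\begin{remark}
Inequality \eqref{eq:main} is unaffected by taking square roots of the distances in the target. By Theorem~\ref{thm:schoenberg}, it therefore also holds for maps into $L_1$. Its right side cannot be multiplied by a constant less than $1$, since equality holds when distinct diagrams are sent to orthonormal vectors.
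\end{remark}

\begin{corollary}\label{cor:coarse}
For $p$ and $q$ as in Theorem~\ref{thm:main}, there is no $(p,q)$-coarse embedding. Moreover, if a map $\varphi$ into a Hilbert space is uniformly continuous for $w_p$, then there are diagrams $D_i,D'_i$ with $w_q(D_i,D'_i)\to\infty$ and $\|\varphi(D_i)-\varphi(D'_i)\|\to0$. This applies in particular when $p=2\le q<4$, and when $q=p>1$.
\end{corollary}

\begin{proof}
For a $(p,q)$-coarse embedding, \eqref{eq:main} would give $\rho_-(R)\le\rho_+(1)$ for every $R$. For the second claim, let $\delta\to0$ in \eqref{eq:main}. For the last, note that $p<2p/(3-p)$ when $1<p\le2$.
\end{proof}

\begin{corollary}\label{cor:kernel}
Let $p$ and $q$ be as in Theorem~\ref{thm:main}, and let $k$ be a positive definite kernel on $\Dgm$ with $k(D,D)=1$ for all $D$. Then for all $\delta,R>0$,
\[
\sup_{w_q(D,D')\ge R}k(D,D')\ \ge\ \inf_{w_p(D,D')\le\delta}k(D,D').
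\]
\end{corollary}

\begin{proof}
A feature map of $k$ satisfies $\|\varphi(D)-\varphi(D')\|^2=2-2k(D,D')$.
\end{proof}

We finish by checking that Theorem~\ref{thm:main} cannot hold for all exponents. The next proposition is included for comparison, and its methods are standard. The first part adapts the grid embedding of \citet{IT}. The second takes square roots of probability measures, as in \citet{Yu}.

\begin{proposition}\label{prop:positive}
A $(p,q)$-coarse embedding exists if $p=1<q$, and also if $p\le2$ and $q=\infty$.
\end{proposition}

\begin{proof}
For the first claim we may assume $q<\infty$. Let $(\mathcal Q_k)_{k\in\Z}$ be random nested grids of half-open squares of side $2^k$, where $\mathcal Q_k$ is the standard grid shifted by $\sum_{i<k}2^i\omega_i$ and the $\omega_i\in\{0,1\}^2$ are uniform and independent. Call a square \emph{good} if it misses $\Delta$. Given $D$ and $D'$, let $N_k$ be the sum, over the good squares of $\mathcal Q_k$, of the absolute difference between the numbers of points of $D$ and $D'$ in the square. Put
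\[
c_k=\min(2^{kq},2^{k/2}),\qquad d=d(D,D')=\EE\sum_kc_kN_k.
\]
Two points at distance $s$ are separated by $\mathcal Q_k$ with probability at most $2^{1-k}s$, and a point in a good square is separated from its nearest point on $\Delta$. Hence $\EE N_k\le2^{2-k}w_1(D,D')$, and so $d\le C_qw_1(D,D')$. By its definition, $d$ is induced by a map into an $L_1$ space. Thus $\sqrt d$ is induced by a map into a Hilbert space.

For the lower bound, fix grids with $\sum_kc_kN_k\le d$. If $N_k\ne0$, then $c_k\le d$. This bounds $k$ from above and gives $2^{kq}\le c_k\max(1,d)^{2q}$. First match coincident points. Then, for increasing $k$, match as many of the remaining points as possible within each good square of $\mathcal Q_k$. A remaining point is left permanently unmatched once its square meets $\Delta$. After stage $k$, exactly $N_k$ points are undecided, and a point decided at stage $k+1$ costs at most $2^{k+1}$. Therefore
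\[
w_q(D,D')^q\le\sum_k2^{(k+1)q}N_k\le2^q\,d\max(1,d)^{2q},
\]
which proves the first claim.

For the second claim we may assume $p=2$. Fix a smooth $g\ge0$ supported in $[-1,1]^2$ with $\int g^2=1$. For $s>0$, form a random diagram $D^s$ as follows. Displace the points of $D$ independently with density $s^{-2}g(\cdot/s)^2$, and keep those that land above $\Delta$ at distance more than $2s$. Let $H_s(D,D')$ be the Hellinger distance between the laws of $D^s$ and $(D')^s$, that is, the $L_2$ distance between the square roots of their densities. The Hellinger distance is Hilbertian and at most $\sqrt2$. It does not increase under measurable maps, and its square is subadditive over products.

If $w_2(D,D')\le s$, then the unmatched points of an optimal matching are always discarded. Summing over the matched pairs gives $H_s(D,D')\le Cw_2(D,D')/s$, where $C$ depends only on $g$. Taking $C\ge\sqrt2$, the same bound holds when $w_2(D,D')>s$. On the other hand, $w_\infty(D,D^s)\le3s$ always. So if $w_\infty(D,D')>6s$, then the two laws are mutually singular and $H_s(D,D')=\sqrt2$. It follows that the Hilbertian distance $(\sum_{k\ge0}H_{2^k}^2)^{1/2}$ is at most $2Cw_2$ and tends to infinity uniformly with $w_\infty$.
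\end{proof}

\begin{remark}\label{rem:open}
Theorem~\ref{thm:main} and Proposition~\ref{prop:positive} show that a $(p,\infty)$-coarse embedding exists exactly when $p\le2$. They also show that $p=1$ is the only finite exponent for which $(p,q)$-coarse embeddings exist for all $q>p$. We do not know whether the bound $2p/(3-p)$ is optimal. Our arguments do not decide the range $1<p\le2$, $2p/(3-p)\le q<\infty$, and they do not apply to $p=q=1$.
\end{remark}

\end{document}
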